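\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mdframed}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\dC}{d_{\cC}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
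\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem*{SH}{Standing Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A sharp constraint qualification for exterior penalization of monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods for a constrained monotone inclusion in Hilbert space are usually analyzed under the hypothesis that the sum of the operator and the normal cone is maximally monotone. We determine how far this hypothesis can be weakened. Let $\omega(t)$ bound the amount by which the gap function of the proximal subproblems can be negative at distance $t$ from the feasible set. Maximality of the sum is equivalent to a linear bound. We prove that the threshold for convergence is the much weaker condition $\int_0^1\sqrt{\omega(t)}\,dt/t<\infty$. Under this condition, penalized solutions converge strongly to a limit that does not depend on the penalty, with an explicit error bound, although Lagrange multipliers need not exist. The inertial forward-backward penalty algorithm with slowly vanishing Tikhonov regularization then converges strongly to the least norm solution of the limit problem. For every concave modulus that violates the condition, we construct a problem in the plane on which the penalized solutions and the algorithm diverge for every choice of penalty.
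\end{abstract}

\section{Introduction}
Throughout, $\cH$ is a real Hilbert space. We study exterior penalty methods for the inclusion
\begin{equation}\label{eq:P}\tag{P}
0\in \A x+\D x+\NC_{\cC}(x).
\end{equation}
These methods replace the normal cone $\NC_{\cC}$ by $\beta\B$, where $\B$ is a monotone operator with zero set $\cC$, and let $\beta\to\infty$. For a general operator $\A$, their theory rests on the hypothesis that $\A+\D+\NC_{\cC}$ is maximally monotone. Qu, Staudigl and Peypouquet \cite{QSP} recently proved strong convergence of an inertial penalty scheme with Tikhonov regularization. They assume in addition that the least norm solution is an interior point of $\dom\A$, and they ask whether this can be relaxed. Behind their question lies a more basic one: \emph{how much compatibility between $\A$ and $\cC$ does exterior penalization need?} We show that there is an exact threshold, and that it lies far below maximality of the sum.

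We write $\dC$ for the distance to $\cC$.

\begin{mdframed}
\begin{SH}\leavevmode
\begin{itemize}
\item[(H1)] $\A:\cH\to2^{\cH}$ is maximally monotone, and $\D:\cH\to\cH$ is monotone and $L$-Lipschitz.
\item[(H2)] $\B=\B_1+\partial\Psi$, where $\B_1:\cH\to\cH$ is $\mu$-cocoercive and $\Psi:\cH\to[0,\infty]$ is convex and lower semicontinuous. The set $\cC$ is the zero set of the residual
\[ R(x):=\mu\norm{\B_1x}^2+\Psi(x), \]
and $\A+\beta\partial\Psi$ is maximally monotone for all $\beta>0$.
\item[(H3)] If $(x_k)$ is bounded and $R(x_k)\to0$, then $\dC(x_k)\to0$.
\item[(H4)] There is $(c_0,a_0)\in\gr(\A)$ with $c_0\in\cC$.
\end{itemize}
\end{SH}
\end{mdframed}
The last part of (H2) makes the backward step of the algorithm well defined, and is void if $\Psi=0$. Hypothesis (H3) prescribes no rate and always holds in finite dimension. We measure the compatibility of $\A$ and $\cC$ as follows.

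\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The pair $(\A,\cC)$ is \emph{$\omega$-qualified} if for every $w\in\cH$ there is $K_w>0$ such that
\begin{equation}\label{eq:Q}
\inf_{c\in\cC}\inner{a+x-w,\,c-x}\le K_w\,\omega(\dC(x))\qquad\forall (x,a)\in\gr(\A).
\end{equation}
\end{definition}

The left-hand side is the negative of the gap function of the variational inequality for $\A+\Id-w$ on $\cC$. It is nonpositive at feasible points, and \eqref{eq:Q} limits how much better than a solution a slightly infeasible point can look. The condition involves neither $\B$ nor $\D$. By strong monotonicity of $\A+\Id$,
\begin{equation}\label{eq:trivial}
\inner{a+x-w,c_0-x}\le\tfrac14\norm{a_0+c_0-w}^2\qquad\forall(x,a)\in\gr(\A).
\end{equation}
Thus the left-hand side of \eqref{eq:Q} is always bounded above, and only small values of $\dC(x)$ matter. At the other end of the scale, maximality of $\A+\D+\NC_{\cC}$ is equivalent to the case $\omega(t)=t$ (Proposition~\ref{prop:linear}). The threshold turns out to be the Dini-type condition
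\begin{equation}\label{eq:Dini}\tag{D}
\Omega(t):=\int_0^t\frac{\sqrt{\omega(s)}}{s}\,ds<\infty\qquad(t>0).
\end{equation}
It holds for every power $\omega(t)=t^{\kappa}$ with $0<\kappa\le1$. If $\omega(t)=|\log t|^{-\kappa}$ near $0$, it holds if and only if $\kappa>2$.

\subsection{Motivating examples}

\begin{example}[Variational inequalities of the second kind]\label{ex:potential}
Let $\A=\partial f$, and put $v(t):=\min\{f(x)+\frac12\norm{x-w}^2:\dC(x)\le t\}$. By convexity, the left-hand side of \eqref{eq:Q} is at most $v(0)-v(\dC(x))$. So $\omega$ plays the role of a modulus of continuity for the optimal value, and the linear case corresponds to calmness \cite{Burke}. The function $v$ is continuous at $0$. If $f$ and $\cC$ are semialgebraic, then so is $v$, and $v(0)-v(t)=O(t^\kappa)$ for some $\kappa>0$, whether or not a multiplier exists.
\end{example}

\begin{example}[Obstacle problems]\label{ex:obstacle}
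Let $\cH=L^2(0,1)$ and $\cC=\{x:x\ge\psi\}$ with $\psi$ Lipschitz. Let $\A$ be any maximally monotone operator with $\dom\A\subset H^1(0,1)$ such that, for some $K,m>0$,
\[
c_0\ge\psi+m,\qquad \inner{a-a_0,x-c_0}\ge\norm{(x-c_0)'}^2-K\quad\forall(x,a)\in\gr(\A).
\]
Then $(\A,\cC)$ is $\sqrt t$-qualified. Indeed, only pairs with $\inner{a+x-w,c_0-x}>0$ need to be considered, and for these $x$ ranges in a bounded subset of $H^1(0,1)$. Apply $\norm{\phi}_\infty^2\le\norm{\phi}^2+2\norm{\phi}\norm{\phi'}$ to $\phi=(\psi-x)_+$, whose norm is $\dC(x)$. This gives $s:=\min\{1,\norm{\phi}_\infty/m\}=O(\dC(x)^{1/2})$. Now take $c=x+s(c_0-x)\in\cC$ and use \eqref{eq:trivial}.

Here $\dom\A$ and $\cC$ have empty interior, and the sum need not be maximal. For instance, let $\A=\NC_{\cX}$ with $\cX$ the set of $1$-Lipschitz functions, let $\psi(r)=-2|r-\frac12|$, and put $u=\psi/2$. Every element of $\cX\cap\cC$ lies above $u$, so $-1\in\NC_{\cX\cap\cC}(u)$. But $\NC_{\cC}(u)=\{0\}$, and $\NC_{\cX}(u)$ is orthogonal to the constants.
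\end{example}

\begin{example}[A zero-sum game with unbounded marginal payoff]
Let $0<\kappa<1$, let $\A$ be the saddle operator \cite{RocSaddle} of $\frac12p^2r^{\kappa}$ on $\R\times[0,\infty)$, and let $\cC=\{(p,r):r\le0\}$. The domain of $\A+\NC_{\cC}$ is the origin, where its value is $\{0\}\times\R$, so the sum is not maximal. The computation at the end of the proof of Lemma~\ref{lem:family} shows that the pair is $t^{\kappa}$-qualified.
\end{example}

\subsection{Related work and contribution}
The multiscale approach to \eqref{eq:P} goes back to Attouch and Czarnecki \cite{AC}. Splitting algorithms were developed in \cite{ACP1,ACP2,BC}, inertia was added in \cite{BN}, and Tikhonov regularization in \cite{PQS,QSP}. The results of these papers for general operators are set in the case of a maximally monotone sum. Conditions of interiority or closedness type \cite{Roc,BGW} are sufficient for that case, and so do not lead beyond it. For the quadratic penalty, Brezis, Crandall and Pazy \cite{BCP} showed that the sum is maximal exactly when the approximate multipliers stay bounded, and that the penalized solutions then converge.

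The closest earlier work without maximality is that of Attouch, Baillon and Th\'era \cite{ABT}. Their variational sum is a lower limit of sums of Yosida approximations. For two subdifferentials it equals the subdifferential of the sum, so in Example~\ref{ex:potential} the quadratic penalty converges without any qualification. For general operators the variational sum is representable \cite{GL}, but this does not give convergence of the penalized solutions. On the negative side, Matolcsi and Shvidkoy \cite{MS} showed that the related Trotter product formula with a projection can fail for linear operators in infinite dimension.

Our results are the following.
\begin{enumerate}
\item Suppose that $(\A,\cC)$ is $\omega$-qualified and \eqref{eq:Dini} holds. Then the limits of approximate Karush--Kuhn--Tucker points form a maximally monotone extension $\M$ of $\A+\NC_{\cC}$. For every penalty $\B$, the resolvents of $\A+\beta\B$ converge strongly to the resolvent of $\M$. The error is at most a constant times $\Omega(t)$, where $t$ is the distance of the penalized solution to $\cC$ (Theorem~\ref{th:main} and Corollary~\ref{cor:penalty}).
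\item Under the same condition, the algorithm of \cite{QSP} converges strongly to the least norm zero of $\M+\D$, provided that zeros exist and the Tikhonov parameter vanishes slowly enough (Theorem~\ref{th:strong}). Neither interiority, nor maximality of the sum, nor a multiplier is required.
\item If \eqref{eq:Dini} fails, there is an $\omega$-qualified pair in $\R^2$ for which the penalized solutions and the algorithm diverge for every penalty. The algorithm can diverge even when \eqref{eq:P} has a unique solution (Theorem~\ref{th:sharp}).
\end{enumerate}
Thus \eqref{eq:Dini} is necessary and sufficient for convergence on the class of $\omega$-qualified problems (Corollary~\ref{cor:equiv}).

The usual convergence proofs compare a penalized solution with an exact solution and its multiplier. No such pair is available here. Instead, we start a new penalty path from each approximate solution, estimate its displacement one dyadic scale of infeasibility at a time, and show that all these paths end at the same point. Summation over scales is familiar from nonlinear interpolation \cite{Tartar}. The definition of $\M$ is modelled on sequential multiplier rules \cite{Thibault} and on Levitin--Polyak approximating sequences \cite{LP}. For the algorithm we combine path tracking \cite{BP,PQS} with the inertial energy of Alvarez and Attouch \cite{AA}.

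Section~\ref{sec:penalty} proves the error bound and the convergence of penalized solutions. Section~\ref{sec:algorithm} treats the algorithm. Section~\ref{sec:sharp} contains the counterexamples.

\section{Error bounds and convergence of penalized solutions}\label{sec:penalty}

\subsection{Preliminaries}
The set $\cC$ is nonempty, closed and convex. Let $P_{\cC}$ be its projection and $\sigma_{\cC}$ its support function. The operator $\Q:=\Id-P_{\cC}$ is the gradient of the convex function $\frac12\dC^2$. It is $1$-cocoercive, and
\begin{equation}\label{eq:proj}
\min_{c\in\cC}\inner{\Q x,x-c}=\dC(x)^2 .
\end{equation}
Cocoercivity of $\B_1$ and the subgradient inequality give
\begin{equation}\label{eq:ext}
\inner{q,x-c}\ge\beta R(x)\ge0\qquad\forall \beta>0,\ q\in\beta\B x,\ c\in\cC.
\end{equation}

We write $J_{\G}=(\Id+\G)^{-1}$ and use the following facts from \cite{BauCom}. A monotone operator $\G$ is maximally monotone if and only if $\Id+\G$ is onto (Minty's theorem). The resolvents of such operators are exactly the firmly nonexpansive maps defined on all of $\cH$. The graph of a maximally monotone operator is sequentially closed in the strong$\times$weak topology. The sum of two maximally monotone operators is maximally monotone if one of them has full domain. A maximally monotone, strongly monotone operator has exactly one zero.

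\subsection{The quadratic penalty path}

\begin{lemma}\label{lem:path}
Let $\omega$ be a modulus satisfying \eqref{eq:Dini}. Let $\G$ be maximally monotone and $1$-strongly monotone, and suppose that
\begin{equation}\label{eq:gapG}
\inf_{c\in\cC}\inner{f,c-x}\le K\omega(\dC(x))\qquad\forall(x,f)\in\gr(\G).
\end{equation}
For $\gamma\ge0$ let $x_\gamma$ be the zero of $\G+\gamma\Q$. Then
\begin{equation}\label{eq:energy}
\gamma\,\dC(x_\gamma)^2\le K\omega(\dC(x_\gamma)),
\end{equation}
and $x_\gamma$ converges strongly, as $\gamma\to\infty$, to a point $x_\infty\in\cC$ with
\[
\norm{x_0-x_\infty}\le2\sqrt K\,\Omega(\dC(x_0)).
\]
\end{lemma}

\begin{proof}
Write $d_\gamma=\dC(x_\gamma)$. Inequality \eqref{eq:energy} is \eqref{eq:gapG} for $f=-\gamma\Q x_\gamma$, combined with \eqref{eq:proj}. For $\gamma<\gamma'$, strong monotonicity of $\G$ and convexity of $\frac12\dC^2$ yield
\begin{equation}\label{eq:increment}
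\norm{x_\gamma-x_{\gamma'}}^2\le\gamma\inner{\Q x_\gamma,x_{\gamma'}-x_\gamma}+\gamma'\inner{\Q x_{\gamma'},x_\gamma-x_{\gamma'}}
\le\tfrac12(\gamma'-\gamma)(d_\gamma^2-d_{\gamma'}^2).
\end{equation}
Hence $d_\gamma$ is nonincreasing, the path is continuous, and it remains constant once it meets $\cC$. Moreover $\gamma d_\gamma^2\le K\omega(d_0)$, so $d_\gamma\to0$.

We may assume $d_0>0$. Put $t_j=2^{-j}d_0$, and let $\gamma_j$ be the smallest $\gamma$ with $d_\gamma=t_j$. For $\gamma\in[\gamma_j,\gamma_{j+1}]$, inequalities \eqref{eq:increment} and \eqref{eq:energy} give
\[
\norm{x_\gamma-x_{\gamma_j}}^2\le\tfrac12\gamma_{j+1}(t_j^2-t_{j+1}^2)=\tfrac32\gamma_{j+1}t_{j+1}^2\le\tfrac32K\omega(t_{j+1}).
\]
Since $\omega$ is nondecreasing and $\sqrt{3/2}<2\log2$, it follows that
\[
\norm{x_\gamma-x_{\gamma_j}}\le2\sqrt K\int_{t_{j+1}}^{t_j}\frac{\sqrt{\omega(s)}}{s}\,ds .
\]
The right-hand sides add up to $2\sqrt K\,\Omega(d_0)$. So $x_\gamma$ converges as $\gamma\uparrow\sup_j\gamma_j$, to a point of $\cC$ at distance at most $2\sqrt K\,\Omega(d_0)$ from $x_0$. If the supremum is finite, the path is constant from there on.
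\end{proof}

We can now locate the classical hypothesis on the scale \eqref{eq:Q}. The second half of the proof is the argument of \cite{BCP}.

\begin{proposition}\label{prop:linear}
The operator $\A+\D+\NC_{\cC}$ is maximally monotone if and only if $(\A,\cC)$ is $\omega$-qualified for $\omega(t)=t$.
\end{proposition}

\begin{proof}
Since $\D$ is single-valued, continuous and monotone on $\cH$, the first property is equivalent to maximality of $\A+\NC_{\cC}$. Fix $w$ and put $\G=\A+\Id-w$.

If $\A+\NC_{\cC}$ is maximal, there are $u\in\cC$ and $p\in\NC_{\cC}(u)$ with $-p\in\G u$. For $(x,f)\in\gr(\G)$ we obtain
\[
\inner{f,u-x}\le\inner{p,x-u}\le\inner{p,x-P_{\cC}x}\le\norm{p}\,\dC(x).
\]
Conversely, apply Lemma~\ref{lem:path} with $\omega(t)=t$. By \eqref{eq:energy}, the vectors $p_\gamma=\gamma\Q x_\gamma$ are bounded. They satisfy $-p_\gamma\in\G x_\gamma$ and $p_\gamma\in\NC_{\cC}(P_{\cC}x_\gamma)$. Passing to a weak cluster point as $\gamma\to\infty$ gives $0\in\G x_\infty+\NC_{\cC}(x_\infty)$. As $w$ is arbitrary, Minty's theorem applies.
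\end{proof}

\subsection{The asymptotic sum and convergence for every penalty}
For $x\in\cC$, the relation $q\in\NC_{\cC}(x)$ means that
\[
\eta(x,q):=\max\{0,\sigma_{\cC}(q)-\inner{q,x}\}
\]
vanishes. We define the \emph{asymptotic sum} $\M$ of $\A$ and $\NC_{\cC}$ by requiring this only in the limit. Thus $v\in\M u$ if $u\in\cC$ and there are $(x_k,a_k)\in\gr(\A)$ and $q_k\in\cH$ with
\begin{equation}\label{eq:M}
x_k\to u,\qquad a_k+q_k\to v,\qquad\eta(x_k,q_k)\to0 .
\end{equation}
The sequences $(a_k)$ and $(q_k)$ may be unbounded. Clearly $\M$ extends $\A+\NC_{\cC}$. Without further hypotheses it need not be monotone, as Section~\ref{sec:sharp} will show.

\begin{assumption}\label{ass:Q}
The pair $(\A,\cC)$ is $\omega$-qualified for a modulus $\omega$ satisfying \eqref{eq:Dini}.
\end{assumption}

The proofs below treat one $w$ at a time, so $\omega$ may also be allowed to depend on $w$.

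\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:Q} hold. Then $\M$ is maximally monotone. For all $w\in\cH$, $(z,a)\in\gr(\A)$ and $q\in\cH$ with $\eta(z,q)<\infty$,
\begin{equation}\label{eq:errorbound}
\norm{z-J_{\M}w}\le r+2\sqrt{K_w}\;\Omega\big(\dC(z)+r\big),\qquad\text{where } r:=\norm{z+a+q-w}+\sqrt{\eta(z,q)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\G=\A+\Id-w$. By Lemma~\ref{lem:path}, the points $x_\gamma=J_{\A+\gamma\Q}w$ converge to some $Tw\in\cC$. We first prove \eqref{eq:errorbound} with $Tw$ in place of $J_{\M}w$.

\emph{Step 1: a second path.} Put $\eta=\eta(z,q)$ and
\[
\ell(x):=\max\{0,\inner{q,x-z}-\eta\}.
\]
This function is convex, nonnegative and $\norm{q}$-Lipschitz, and it vanishes on $\cC\cup\{z\}$. For $b\in\partial\ell(x)$ and $c\in\cC$ we have $\inner{b,c-x}\le\ell(c)-\ell(x)\le0$. Therefore the maximally monotone, $1$-strongly monotone operator $\G+\partial\ell$ satisfies \eqref{eq:gapG} with the same constant $K_w$ as $\G$, however large $q$ is. Let $\tilde x_\gamma$ be the zero of $\G+\partial\ell+\gamma\Q$, and choose $b_\gamma\in\partial\ell(\tilde x_\gamma)$ with $-b_\gamma\in(\G+\gamma\Q)\tilde x_\gamma$. By Lemma~\ref{lem:path}, $\tilde x_\gamma$ has a limit $\tilde x_\infty$, and
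\begin{equation}\label{eq:second}
\norm{\tilde x_0-\tilde x_\infty}\le2\sqrt{K_w}\,\Omega(\dC(\tilde x_0)).
\end{equation}

\emph{Step 2: the second path starts near $z$.} Put $e=z+a+q-w$, so that $e-q\in\G z$. We have $\inner{b_0,z-\tilde x_0}\le-\ell(\tilde x_0)$ and $\inner{q,\tilde x_0-z}\le\ell(\tilde x_0)+\eta$. Strong monotonicity of $\G$ gives
\[
\norm{z-\tilde x_0}^2\le\inner{e-q+b_0,z-\tilde x_0}\le\norm{e}\norm{z-\tilde x_0}+\eta .
\]
Hence $\norm{z-\tilde x_0}\le r$ and $\dC(\tilde x_0)\le\dC(z)+r$.

\emph{Step 3: the two paths have the same limit.} Strong monotonicity of $\G+\gamma\Q$ gives
\[
\norm{x_\gamma-\tilde x_\gamma}^2\le\inner{b_\gamma,x_\gamma-\tilde x_\gamma}\le\ell(x_\gamma)\le\norm{q}\,\dC(x_\gamma)\to0 .
\]
So $\tilde x_\infty=Tw$. Together with \eqref{eq:second} and Step 2, this proves the estimate.

\emph{Step 4: identification of $T$.} The map $T$ is a pointwise limit of resolvents, so it is firmly nonexpansive on $\cH$. Hence $\{(Tw,w-Tw):w\in\cH\}$ is the graph of a maximally monotone operator. Each of its elements belongs to $\gr(\M)$: in \eqref{eq:M} take $x_k=J_{\A+k\Q}w$, $q_k=k\Q x_k$ and $a_k=w-x_k-q_k$, and note that $\eta(x_k,q_k)=0$ by \eqref{eq:proj}. Conversely, let $v\in\M u$, with sequences as in \eqref{eq:M}, and put $w=u+v$. The estimate just proved, applied to $(x_k,a_k,q_k)$, shows that $x_k\to Tw$. Thus $(u,v)=(Tw,w-Tw)$. We conclude that $\M$ is maximally monotone and $J_{\M}=T$.
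\end{proof}

\begin{corollary}\label{cor:penalty}
Let Assumption~\ref{ass:Q} hold, and let $w\in\cH$. Then $z_\beta:=J_{\A+\beta\B}w$ is bounded, $R(z_\beta)=O(1/\beta)$, and
\[
\norm{z_\beta-J_{\M}w}\le2\sqrt{K_w}\,\Omega(\dC(z_\beta))\to0\qquad\text{as }\beta\to\infty .
\]
\end{corollary}

\begin{proof}
The point $z_\beta$ exists by (H2). Write $w=z_\beta+a+q$ with $a\in\A z_\beta$ and $q\in\beta\B z_\beta$. Monotonicity of $\A$ and \eqref{eq:ext} give
\[
\norm{z_\beta-c_0}^2+\beta R(z_\beta)\le\norm{a_0+c_0-w}\norm{z_\beta-c_0}.
\]
This proves the first two claims, and (H3) yields $\dC(z_\beta)\to0$. By \eqref{eq:ext} we have $\eta(z_\beta,q)=0$, so \eqref{eq:errorbound} applies with $r=0$.
\end{proof}

\begin{remark}\label{rem:M}
Under Assumption~\ref{ass:Q}, penalization therefore leads to the problem $0\in\M x+\D x$. Its solution set
\[
\cS:=\zer(\M+\D)
\]
is closed and convex and contains every solution of \eqref{eq:P}. If $\A+\NC_{\cC}$ is maximal, the two problems coincide. The choice $\B=\Q$ shows that $\M$ is the one-sided version of the variational sum of \cite{ABT}. In particular, $\M=\partial(f+\delta_{\cC})$ if $\A=\partial f$, where $\delta_{\cC}$ is the indicator function. Then $\cS$ is the set of $u\in\cC\cap\dom f$ with $\inner{\D u,c-u}+f(c)-f(u)\ge0$ for all $c\in\cC$.
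\end{remark}

\section{Strong convergence of the inertial algorithm}\label{sec:algorithm}

\subsection{The splitting method}
Put $\A_n:=\A+\beta_n\partial\Psi$ and $V_n:=\D+\beta_n\B_1+\eps_n\Id$. Starting from $x_0,x_1\in\cH$, the algorithm of \cite{QSP} computes
\begin{equation}\label{eq:IFBT}\tag{IFBT}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=J_{\lambda_n\A_n}(y_n-\lambda_nV_ny_n).
\end{equation}

\begin{assumption}\label{ass:P}
The sequences $(\lambda_n)$, $(\beta_n)$, $(\eps_n)$ are positive, and:
\begin{itemize}
\item[(i)] $(\alpha_n)$ is a monotone sequence in $[0,\alpha]$, where $\alpha<\frac13$;
\item[(ii)] $\eps_n\downarrow0$, $\beta_n\uparrow\infty$ and $\sup_n\lambda_n/\lambda_{n+1}<\infty$;
\item[(iii)] $\displaystyle\chi_n:=\frac{\lambda_n(L+\eps_n)^2}{\eps_n}+\frac{\lambda_n\beta_n}{2\mu}$ satisfies $\displaystyle\limsup_{n\to\infty}\chi_n<\frac{1-3\alpha}{(1-\alpha)^2}$;
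\item[(iv)] $\displaystyle\eps_n-\eps_{n+1}+\frac{\beta_{n+1}-\beta_n}{\sqrt{\beta_n}}=o(\lambda_n\eps_n^2)$, and, unless $\Psi=0$, also $\displaystyle\frac{\beta_{n+1}-\beta_n}{\beta_n}=o(\lambda_n^2\eps_n^3)$.
\end{itemize}
\end{assumption}

Conditions (ii)--(iv) hold, for example, for
\begin{equation}\label{eq:powers}
\beta_n=n^{b},\qquad\lambda_n=\lambda n^{-b},\qquad\eps_n=n^{-e},\qquad 0<e<b,\qquad 0<\lambda<\frac{2\mu(1-3\alpha)}{(1-\alpha)^2},
\end{equation}
if $2b+3e<1$. When $\Psi=0$ it suffices that $3b+4e<2$.

Write $s_n:=\lambda_n\eps_n$. By (ii) and (iii), $s_n\to0$. By (iv), $1-\eps_{n+1}/\eps_n=o(s_n)$. Hence $\eps_{n+1}/\eps_n\to1$ and $s_{n-1}=O(s_n)$. Also $\sum_ns_n=\infty$, since otherwise $\eps_n$ would have a positive limit.

\subsection{Tracking the central path}
This subsection does not use Assumption~\ref{ass:Q}. The reference path in \cite{QSP} consists of the zeros of $\A+\D+\NC_{\cC}+\eps\Id$, which need not exist in our setting. We work with the two-parameter path of \cite{PQS}: for $\eps,\beta>0$, let $u(\eps,\beta)$ be the zero of $\A+\D+\beta\B+\eps\Id$.

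\begin{lemma}\label{lem:variation}
Let $u=u(\eps,\beta)$ and $u'=u(\eps',\beta')$, where $\beta\le\beta'$. Then
\begin{align}
\beta R(u)&\le\inner{\eps u+a_0+\D c_0,\,c_0-u},\label{eq:res}\\
\norm{u-u'}&\le\frac{|\eps-\eps'|\norm{u}+(\beta'-\beta)\norm{\B_1u}}{\eps'}+\sqrt{\frac{(\beta'-\beta)\Psi(u)}{\eps'}}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:res} follows from \eqref{eq:ext} and monotonicity of $\A+\D$ between $u$ and $c_0$. Monotonicity between $u$ and $u'$ gives, for some $\xi\in\partial\Psi(u)$ and $\xi'\in\partial\Psi(u')$,
\[
\inner{\eps u-\eps'u'+\beta\B_1u-\beta'\B_1u'+\beta\xi-\beta'\xi',\,u-u'}\le0 .
\]
By the subgradient inequality,
\[
\inner{\beta\xi-\beta'\xi',u-u'}\ge(\beta-\beta')(\Psi(u)-\Psi(u'))\ge-(\beta'-\beta)\Psi(u).
\]
Since $\beta'\B_1$ is monotone, we obtain
\[
\eps'\norm{u-u'}^2\le\big(|\eps-\eps'|\norm{u}+(\beta'-\beta)\norm{\B_1u}\big)\norm{u-u'}+(\beta'-\beta)\Psi(u),
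\]
and \eqref{eq:var} follows.
\end{proof}

Let $\eps(t)$ and $\beta(t)$, $t\ge1$, be the piecewise linear interpolations of $(\eps_n)$ and $(\beta_n)$. Put $u_t:=u(\eps(t),\beta(t))$.

\begin{proposition}\label{prop:tracking}
Let Assumption~\ref{ass:P} hold, and suppose that the sequence $(u_n)$ is bounded. Then $t\mapsto u_t$ is continuous, $\sup_{t\in[n,n+1]}\norm{u_t-u_n}\to0$, and the iterates of \eqref{eq:IFBT} satisfy $\norm{x_n-u_n}\to0$.
\end{proposition}

\begin{proof}
By \eqref{eq:res}, $\norm{\B_1u_n}=O(\beta_n^{-1/2})$ and $\Psi(u_n)=O(\beta_n^{-1})$. So \eqref{eq:var} and Assumption~\ref{ass:P}(iv) give
\begin{equation}\label{eq:slow}
\sup_{t\in[n,n+1]}\norm{u_t-u_n}=o(s_n).
\end{equation}
In particular $u_t$ is bounded. By \eqref{eq:res} so is $R(u_t)$, and continuity follows from \eqref{eq:var}.

By Assumption~\ref{ass:P}(iii), we can fix $\vartheta\in(0,1)$ such that $\vartheta\le1-\chi_n$ for large $n$ and
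\[
\zeta:=\vartheta(1-\alpha)^2-\alpha(1+\alpha)>0 .
\]
From now on $n$ is large.

\emph{Step 1: one iteration.} We have $-V_nu_n\in\A_nu_n$. Monotonicity of $\A_n$ gives
\[
\norm{x_{n+1}-u_n}^2\le\norm{y_n-u_n}^2-\norm{x_{n+1}-y_n}^2-2\lambda_n\inner{g_1+g_2,x_{n+1}-u_n},
\]
where $g_1=\D y_n-\D u_n+\eps_n(y_n-u_n)$ and $g_2=\beta_n(\B_1y_n-\B_1u_n)$. These vectors satisfy
\begin{gather*}
\inner{g_1,y_n-u_n}\ge\eps_n\norm{y_n-u_n}^2,\qquad\norm{g_1}\le(L+\eps_n)\norm{y_n-u_n},\\
\inner{g_2,y_n-u_n}\ge\frac{\mu}{\beta_n}\norm{g_2}^2 .
\end{gather*}
Split $x_{n+1}-u_n=(y_n-u_n)+(x_{n+1}-y_n)$ and use Young's inequality to get
\begin{align*}
-2\lambda_n\inner{g_1,x_{n+1}-u_n}&\le-s_n\norm{y_n-u_n}^2+\frac{\lambda_n(L+\eps_n)^2}{\eps_n}\norm{x_{n+1}-y_n}^2,\\
-2\lambda_n\inner{g_2,x_{n+1}-u_n}&\le\frac{\lambda_n\beta_n}{2\mu}\norm{x_{n+1}-y_n}^2 .
\end{align*}
Hence
\begin{equation}\label{eq:onestep}
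\norm{x_{n+1}-u_n}^2+\vartheta\norm{x_{n+1}-y_n}^2\le(1-s_n)\norm{y_n-u_n}^2 .
\end{equation}

\emph{Step 2: passage to the errors.} Put $e_n=x_n-u_n$, $\Delta_n=e_n-e_{n-1}$ and $\hat e_n=e_n+\alpha_n\Delta_n$. The three vectors in \eqref{eq:onestep} differ from $e_{n+1}$, $e_{n+1}-\hat e_n$ and $\hat e_n$, respectively, by at most $\norm{u_{n+1}-u_n}+\norm{u_n-u_{n-1}}$. This quantity is $o(s_n)$ by \eqref{eq:slow}. We use
\[
\norm{v+v'}^2\le\Big(1+\frac{s_n}4\Big)\norm{v}^2+\Big(1+\frac4{s_n}\Big)\norm{v'}^2
\]
on both sides of \eqref{eq:onestep}. Since $(1+s_n/4)^2(1-s_n)\le1-s_n/2$, the result is
\begin{equation}\label{eq:errors}
\norm{e_{n+1}}^2+\vartheta\norm{e_{n+1}-\hat e_n}^2\le\Big(1-\frac{s_n}2\Big)\norm{\hat e_n}^2+o(s_n).
\end{equation}

\emph{Step 3: the energy.} For $a\in[0,\alpha]$ let
\[
E_n(a):=\norm{e_n}^2-a\norm{e_{n-1}}^2+\vartheta(1-a)\norm{\Delta_n}^2 .
\]
Young's inequality gives $a\norm{e_{n-1}}^2\le\frac{1+a}2\norm{e_n}^2+\frac{a(1+a)}{1-a}\norm{\Delta_n}^2$. Therefore
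\begin{equation}\label{eq:equiv}
\tfrac13\norm{e_n}^2+\zeta\norm{\Delta_n}^2\le E_n(a)\le\norm{e_n}^2+\norm{\Delta_n}^2\le2\norm{\hat e_n}^2+2\norm{\Delta_n}^2 .
\end{equation}
Insert into \eqref{eq:errors} the relations
\begin{align*}
\norm{\hat e_n}^2&=(1+\alpha_n)\norm{e_n}^2-\alpha_n\norm{e_{n-1}}^2+\alpha_n(1+\alpha_n)\norm{\Delta_n}^2,\\
\norm{e_{n+1}-\hat e_n}^2&\ge(1-\alpha_n)\norm{\Delta_{n+1}}^2-\alpha_n(1-\alpha_n)\norm{\Delta_n}^2 .
\end{align*}
Using \eqref{eq:equiv} and $s_n\le2\zeta$, we find
\begin{align*}
E_{n+1}(\alpha_n)&\le E_n(\alpha_n)-\zeta\norm{\Delta_n}^2-\frac{s_n}2\norm{\hat e_n}^2+o(s_n)\\
&\le\Big(1-\frac{s_n}4\Big)E_n(\alpha_n)+o(s_n).
\end{align*}
By the lower bound in \eqref{eq:equiv}, there is a constant $K$ such that
\[
E_{n+1}(\alpha_{n+1})\le(1+K|\alpha_{n+1}-\alpha_n|)\,E_{n+1}(\alpha_n).
\]
The products $\pi_n=\prod_{k<n}(1+K|\alpha_{k+1}-\alpha_k|)$ are bounded because $(\alpha_n)$ is monotone. The nonnegative numbers $\bar E_n=E_n(\alpha_n)/\pi_n$ satisfy $\bar E_{n+1}\le(1-s_n/4)\bar E_n+o(s_n)$. As $\sum_ns_n=\infty$, they tend to $0$, and \eqref{eq:equiv} gives $e_n\to0$.
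\end{proof}

\subsection{Convergence to the least norm solution}

\begin{theorem}\label{th:strong}
Let Assumptions~\ref{ass:Q} and~\ref{ass:P} hold, and let $(x_n,y_n)$ be generated by \eqref{eq:IFBT}.
\begin{itemize}
\item[(i)] If $\D$ is strongly monotone, then $x_n$ and $y_n$ converge strongly to the unique point of $\cS$.
\item[(ii)] Suppose that $\cS\neq\varnothing$, and let $u^*$ be its element of least norm. Put $w^*=u^*-\D u^*$ and $\delta(\beta):=\dC(J_{\A+\beta\B}w^*)$. If
\begin{equation}\label{eq:coupling}
\Omega(\delta(\beta_n))=o(\eps_n),
\end{equation}
then $x_n$ and $y_n$ converge strongly to $u^*$. There always exist parameters satisfying both Assumption~\ref{ass:P} and \eqref{eq:coupling}.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, $\M+\D$ is maximally monotone. In case (i) it therefore has a unique zero $u^*$, and we define $w^*$ as in (ii). By Proposition~\ref{prop:tracking} it suffices to prove $u_n\to u^*$.

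Put $\F_n=\A+\D+\beta_n\B$ and $z_n=J_{\A+\beta_n\B}w^*$. Since $J_{\M}w^*=u^*$, Corollary~\ref{cor:penalty} gives $z_n\to u^*$. Moreover
\[
v_n:=w^*-z_n+\D z_n\in\F_nz_n,\qquad\norm{v_n}\le(1+L)\norm{z_n-u^*}.
\]

(i) If $\D$ is $\varrho$-strongly monotone, then so is $\F_n+\eps_n\Id$. Hence $\varrho\norm{u_n-z_n}\le\norm{v_n+\eps_nz_n}\to0$.

(ii) Corollary~\ref{cor:penalty} and \eqref{eq:coupling} give $v_n/\eps_n\to0$. Since $-\eps_nu_n\in\F_nu_n$, monotonicity yields $\inner{u_n+v_n/\eps_n,u_n-z_n}\le0$. So $(u_n)$ is bounded, and
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\inner{u_n,u_n-u^*}\le0 .
\end{equation}
Let $\bar u$ be a weak cluster point of $(u_n)$, and let $(x,v)\in\gr(\M)$. By Corollary~\ref{cor:penalty}, $x_n':=J_{\A+\beta_n\B}(x+v)\to x$. We have $x+v-x_n'+\D x_n'\in\F_nx_n'$, so
\[
\inner{x+v-x_n'+\D x_n'+\eps_nu_n,\;x_n'-u_n}\ge0 .
\]
In the limit, $\inner{v+\D x,x-\bar u}\ge0$. By maximality, $\bar u\in\cS$, and hence $\inner{u^*,\bar u-u^*}\ge0$. It follows that $\liminf_n\inner{u^*,u_n-u^*}\ge0$. Together with \eqref{eq:limsup}, this gives $\norm{u_n-u^*}^2\to0$.

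For the last assertion, take $\beta_n$ and $\lambda_n$ as in \eqref{eq:powers} with $b=\frac14$, and set
\[
m_k=\Omega(\delta(\beta_k))^{1/2}+k^{-1/20},\qquad\eps_n=\sup_{k\ge1}m_k\min\{1,(k/n)^{1/20}\}.
\]
Since $m_k\to0$, we have $\eps_n\downarrow0$. The bound $\eps_n\ge m_n$ gives \eqref{eq:coupling} and $\eps_n\ge n^{-1/20}$. Also $n^{1/20}\eps_n$ is nondecreasing, so $\eps_n-\eps_{n+1}\le\eps_n/n$. These bounds imply parts (ii)--(iv) of Assumption~\ref{ass:P}.
\end{proof}

\begin{remark}
Suppose that $\dC^{\,\rho}=O(R)$ on bounded sets for some $\rho\ge1$, and that $\omega(t)=t^\kappa$. Then $\Omega(\delta(\beta))=O(\beta^{-\kappa/(2\rho)})$ by Corollary~\ref{cor:penalty}. So the parameters \eqref{eq:powers} satisfy \eqref{eq:coupling} when $e<b\kappa/(2\rho)$. The choice $b=\frac14$, $\eps_n=1/\log(n+1)$ works for all $\kappa$ and $\rho$ at once. We have not optimized the parameter rules. When a multiplier exists at $u^*$, the Attouch--Czarnecki type conditions of \cite{PQS,QSP} can allow $\eps_n$ to vanish faster than these choices, and they do not need (H3).
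\end{remark}

\section{Sharpness of the qualification condition}\label{sec:sharp}

\subsection{A family of operators in the plane}
In this section $\cH=\R^2$, points are written $z=(p,r)$, and $\cC=\{(p,r):r\le0\}$. Let $\omega$ be a modulus. Consider locally Lipschitz functions $h,\theta$ on $(0,\infty)$ such that
\begin{equation}\label{eq:h}
0<h\le\omega,\qquad h\text{ is nondecreasing},\qquad \frac{h(r)}r\text{ is nonincreasing},\qquad\lim_{r\downarrow0}\frac{h(r)}r=\infty,
\end{equation}
and, almost everywhere,
\begin{equation}\label{eq:theta}
|\theta'(r)|\le\tfrac12\nu_h(r),\qquad\text{where }\nu_h(r):=\frac{\sqrt{h(r)-rh'(r)}}{r}.
\end{equation}
Note that $0\le h-rh'\le h$ by \eqref{eq:h}. Put $k=h+\sin^2\theta$ and $b(r)=h(r)/(2r)$, and define
\begin{equation}\label{eq:A}
\A(p,r):=\begin{cases}
\big\{\big(k(r)(p-1),\,-b(r)(p-1)^2\big)\big\}&\text{if }r>0,\\
\{0\}\times(-\infty,0]&\text{if }(p,r)=(1,0),\\
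\varnothing&\text{otherwise}.
\end{cases}
\end{equation}
The second component blows up at the boundary of $\cC$. This provides enough monotonicity for the coefficient $k$ of the first component to oscillate.

\begin{lemma}\label{lem:family}
The operator \eqref{eq:A} is maximally monotone, and $(\A,\cC)$ is $\omega$-qualified. Hypothesis \textup{(H4)} holds with $c_0=(1,0)$ and $a_0=0$.
\end{lemma}

\begin{proof}
\emph{Monotonicity.} Write $\nu=\nu_h$. Almost everywhere, $-b'=\nu^2/2$ and $k'-2b=-r\nu^2+2\theta'\sin\theta\cos\theta$. Since $r\nu\le\sqrt h$, we get
\begin{equation}\label{eq:disc}
(k'-2b)^2\le\nu^2\big(\sqrt h+|\sin\theta|\big)^2\le2k\nu^2=4k\,(-b').
\end{equation}
Consider a segment $\tau\mapsto z+\tau v$ in $\{r>0\}$. The function $\tau\mapsto\inner{\A(z+\tau v),v}$ is Lipschitz. If $v_2=0$, its derivative is $kv_1^2\ge0$. If $v_2\neq0$, its derivative is almost everywhere
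\[
kv_1^2+(k'-2b)(p-1)v_1v_2-b'(p-1)^2v_2^2,
\]
evaluated at $(p,r)=z+\tau v$. This is nonnegative by \eqref{eq:disc}. So $\A$ is monotone on $\{r>0\}$. For $r>0$ and $m\ge0$ we also have
\[
\inner{\A(p,r)-(0,-m),\,(p,r)-(1,0)}=\big(k(r)-\tfrac12h(r)\big)(p-1)^2+mr\ge0 .
\]

\emph{Maximality.} We solve $w\in z+\A z$. If $w_1=1$, take $z=(1,\max\{w_2,0\})$. If $w_1\neq1$, it suffices to find $r>0$ with
\[
r-b(r)\Big(\frac{w_1-1}{1+k(r)}\Big)^2=w_2 .
\]
The left-hand side is continuous. By \eqref{eq:h} it tends to $-\infty$ as $r\downarrow0$ and to $+\infty$ as $r\to\infty$. So a solution exists, and Minty's theorem applies.

\emph{Qualification.} Let $a\in\A z$ and $f=a+z-w$. We may assume $r=\dC(z)>0$. The infimum of $\inner{f,c-z}$ over $c\in\cC$ is $-\infty$ unless $f_1=0$. If $f_1=0$, then $|p-1|\le|w_1-1|$, and the choice $c=(p,0)$ bounds the infimum by
\[
-f_2r=\tfrac12h(r)(p-1)^2+(w_2-r)r\le\tfrac12(w_1-1)^2\omega(r)+(w_2-r)r .
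\]
The last term is at most a constant times $\min\{r,1\}$, and $\min\{r,1\}\le\omega(r)/\omega(1)$.
\end{proof}

Since $0\le\omega-r\omega'\le\omega$, we have $\nu_\omega\ge(\omega-r\omega')/(r\sqrt\omega)$. Consequently,
\begin{equation}\label{eq:nu}
\int_s^t\nu_\omega(r)\,dr\ge\int_s^t\frac{\sqrt{\omega(r)}}{r}\,dr-2\sqrt{\omega(t)}\qquad(0<s<t).
\end{equation}
Thus $\theta$ can be unbounded near $0$ whenever \eqref{eq:Dini} fails.

\begin{lemma}\label{lem:construction}
If \eqref{eq:Dini} fails, there are $h,\theta$ satisfying \eqref{eq:h} and \eqref{eq:theta}, and a sequence $r_j\downarrow0$, such that
\[
\limsup_{r\downarrow0}k(r)=1\qquad\text{and}\qquad k(r_j)=h(r_j)\le r_j^{1-1/j}\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
Put $h=\omega$ on $[1,\infty)$. We extend $h$ to the left in stages, and always set $\theta(r)=\frac12\int_r^1\nu_h$. Start with $\rho_1=1$. Suppose that $h$ is defined on $[\rho_j,\infty)$, with $h(\rho_j)=\omega(\rho_j)$.

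First let $h=\omega$ on $[\rho_j',\rho_j]$. Here $\rho_j'\le\rho_j/2$ is chosen so that $\theta(\rho_j')$ is a multiple of $\pi$ and is at least $\theta(\rho_j)+\pi$. This is possible by \eqref{eq:nu}.

Next let $h(r)=r\,\omega(\rho_j')/\rho_j'$ on $[r_j,\rho_j']$, where $r_j<\rho_j'$ is so small that $\omega(\rho_j')/\rho_j'\le r_j^{-1/j}$. On this interval $h\le\omega$ by concavity, and $\nu_h=0$. Hence $\sin\theta(r_j)=0$ and $k(r_j)=h(r_j)\le r_j^{1-1/j}$.

Finally choose $\rho_{j+1}\in(0,r_j]$ with $\omega(\rho_{j+1})=h(r_j)$, and let $h$ be constant on $[\rho_{j+1},r_j]$.

The resulting function is locally Lipschitz and has the first three properties in \eqref{eq:h}. The failure of \eqref{eq:Dini} forces $\omega(r)/r\to\infty$ as $r\downarrow0$. Since $h(\rho_j)=\omega(\rho_j)$, the fourth property follows. As $r\downarrow0$ we have $\theta(r)\to\infty$ and $h(r)\to0$, so $\limsup_{r\downarrow0}k(r)=1$.
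\end{proof}

\subsection{Divergence for every penalty}

\begin{theorem}\label{th:sharp}
Let $\omega$ be a modulus for which \eqref{eq:Dini} fails. There is an $\omega$-qualified pair $(\A,\cC)$ in $\R^2$, with $\A$ maximally monotone and $\zer(\A+\NC_{\cC})=\{(1,0)\}$, that has the following properties.
\begin{itemize}
\item[(i)] For every penalty $\B$ as in \textup{(H2)}, the set of cluster points of $J_{\A+\beta\B}(0)$ as $\beta\to\infty$ is $[0,\frac12]\times\{0\}$.
\item[(ii)] Let $\D=\Id$. For every such penalty, all parameters satisfying Assumption~\ref{ass:P} and all starting points, the set of cluster points of the sequence $(x_n)$ generated by \eqref{eq:IFBT} is $[0,\frac12]\times\{0\}$.
\item[(iii)] Let $\D=0$, so that \eqref{eq:P} has a unique solution, and let $\B_1=\Q$, $\Psi=0$. If Assumption~\ref{ass:P} holds and $\inf_n\eps_n\beta_n^{\tau}>0$ for some $\tau\in(0,1)$, then the set of cluster points of $(x_n)$ is $[0,1]\times\{0\}$.
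\end{itemize}
\end{theorem}

\begin{proof}
Take the operator \eqref{eq:A} with $h,\theta$ from Lemma~\ref{lem:construction}. We have $\dom\A\cap\cC=\{(1,0)\}$ and $0\in\A(1,0)$, which identifies $\zer(\A+\NC_{\cC})$. Also $\liminf_{r\downarrow0}k(r)=0$ and $\limsup_{r\downarrow0}k(r)=1$.

For $\varrho,\beta>0$, let $z=(p,r)$ be the zero of $\A+\beta\B+\varrho\Id$. Inequality \eqref{eq:res}, with $\D=0$, gives $\beta R(z)\le\varrho\inner{z,c_0-z}$. Hence
\begin{equation}\label{eq:bounds}
\norm{z}\le1,\qquad R(z)\le\frac{\varrho}{4\beta}.
\end{equation}
The set $\cC$ is invariant under horizontal translations, so by \eqref{eq:ext} every element of $\B z$ has first component $0$. This rules out $z=(1,0)$. Therefore $r>0$, and the first component of the inclusion reads
\begin{equation}\label{eq:curve}
p=\frac{k(r)}{k(r)+\varrho},
\end{equation}
whatever the penalty is.

(i) Take $\varrho=1$. By \eqref{eq:bounds} and \eqref{eq:var}, $z$ depends continuously on $\beta$. By \eqref{eq:bounds} and (H3), which is automatic in $\R^2$, we have $r\to0$ as $\beta\to\infty$. So $r$ passes through all small positive values, and the corresponding values of $\beta$ tend to infinity. By \eqref{eq:curve}, $\liminf p=0$ and $\limsup p=\frac12$. By continuity, every intermediate value is a cluster point.

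(ii) The point $u_t$ is the above zero for $\varrho=1+\eps(t)$ and $\beta=\beta(t)$. It is bounded by \eqref{eq:bounds}. By Proposition~\ref{prop:tracking}, the curve $(u_t)$ is continuous and has the same cluster points as $(x_n)$. The argument of (i) applies, since $\varrho\to1$.

(iii) Now $\varrho=\eps(t)$. As before, $u_t=(p(t),r(t))$ is continuous and has the same cluster points as $(x_n)$, with $0\le p(t)\le1$ and $r(t)\to0$. Along a sequence of times for which $k(r(t))\to1$, formula \eqref{eq:curve} gives $p(t)\to1$. For large $j$, choose times $t_j\to\infty$ with $r(t_j)=r_j$. The second component of the inclusion is $(\beta+\varrho)r=b(r)(p-1)^2$, so
\[
\beta(t_j)\le h(r_j)/r_j^2\le r_j^{-1-1/j}.
\]
Since $\eps_{n+1}/\eps_n\to1$, there is $m>0$ with $\eps(t)\ge m\beta(t)^{-\tau}$ for all $t$. Therefore
\[
p(t_j)\le\frac{k(r_j)}{\eps(t_j)}\le\frac1m\,r_j^{\,1-\tau-(1+\tau)/j}\to0 .
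\]
Continuity completes the proof.
\end{proof}

Part (iii) covers all admissible parameters of the form \eqref{eq:powers}. For $\frac12<b<\frac23$ they also satisfy $(\lambda_n)\in\ell^2\setminus\ell^1$ and $\sum_n\lambda_n/\beta_n<\infty$. The latter is the Attouch--Czarnecki condition for the quadratic penalty, so that condition does not prevent divergence.

\begin{corollary}\label{cor:equiv}
For a modulus $\omega$, the following statements are equivalent. In \textup{(b)--(d)} the data range over all $\omega$-qualified problems satisfying the Standing Hypothesis.
\begin{itemize}
\item[(a)] $\int_0^1\sqrt{\omega(t)}\,dt/t<\infty$.
\item[(b)] The asymptotic sum $\M$ is always maximally monotone.
\item[(c)] $J_{\A+\beta\B}w$ always converges strongly as $\beta\to\infty$, for every $w$.
\item[(d)] \eqref{eq:IFBT} always converges strongly when $\D$ is strongly monotone and Assumption~\ref{ass:P} holds.
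\end{itemize}
\end{corollary}

\begin{proof}
Statement (a) implies the others by Theorem~\ref{th:main}, Corollary~\ref{cor:penalty} and Theorem~\ref{th:strong}. If (a) fails, then (c) and (d) fail by Theorem~\ref{th:sharp}. Moreover, every cluster point $z$ in Theorem~\ref{th:sharp}(i) satisfies $-z\in\M z$, by \eqref{eq:ext} and \eqref{eq:M}. There is more than one such point, so $\M$ is not monotone.
\end{proof}

\begin{remark}
The same family shows that the rate in Corollary~\ref{cor:penalty} is attained. Suppose that \eqref{eq:Dini} holds and $\omega(r)/r\to\infty$ as $r\downarrow0$. Take $h=\omega$ and $\theta=\frac\pi4+\frac12I$, where $I(r)=\int_0^r\nu_\omega\le\Omega(r)$. Then $2k-1=2\omega+\sin I$, and \eqref{eq:curve} gives $J_{\M}(0)=(\frac13,0)$. For $z_\beta=J_{\A+\beta\B}(0)=(p,r)$ and large $\beta$, \eqref{eq:curve} and \eqref{eq:nu} yield
\[
\norm{z_\beta-J_{\M}(0)}\ge\frac{2k(r)-1}{3(1+k(r))}\ge\frac{I(r)}{12}\ge\frac{\Omega(r)-2\sqrt{\omega(r)}}{12},\qquad r=\dC(z_\beta).
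\]
The right-hand side is of order $\Omega(r)$ for $\omega(t)=t^\kappa$ with $\kappa<1$, and for $\omega(t)=|\log t|^{-\kappa}$ with $\kappa>2$.
\end{remark}

\section{Conclusion}
Maximality of the sum requires the gap function to be bounded below by a linear function of the infeasibility. Exterior penalization needs only a modulus whose square root satisfies a Dini condition. Under this condition there is one maximally monotone limit problem for all penalties, and the inertial forward-backward algorithm with slow Tikhonov regularization finds its least norm solution. For every other modulus, convergence can fail in the plane for all penalties at once.

The threshold is exact for the classes defined by \eqref{eq:Q}. An individual problem may still converge because of additional structure, as subdifferentials do. Two questions remain open: whether (H3) can be removed in infinite dimension, and what the optimal coupling between $\eps_n$ and $\beta_n$ is when no multiplier exists.

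\end{document}
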